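# Effective Resistances in Bounded-Degree Minor-Closed Classes: A Query Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Chen and Peng showed that approximating the effective resistance $R_G(s,t)$ of an adjacent pair takes $\Omega(n)$ adjacency list queries, even on bounded-degree graphs. Their hard instances are not expanders, but they are built from expanders. We ask what happens when the input excludes a minor, and answer this for every minor-closed class.

1. Fix a degree bound $d\ge 3$ and a sufficiently small relative error $\epsilon$. The query complexity on a minor-closed class is $O(1)$, $\Theta(n/\log n)$ or $\Theta(n)$. It is $O(1)$ exactly when the class excludes a *double tree*, that is, two complete binary trees with corresponding leaves joined. It is $\Theta(n)$ only for the class of all graphs.
2. On planar graphs, and on $K_h$-minor-free graphs for fixed $h\ge4$, the query complexity is $\Theta(\min\{n,\ dn/(\epsilon^2\log n)\})$ for all degree bounds $d\ge3$ and all sufficiently small $\epsilon$.

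For fixed $h,d,\epsilon$, we also obtain running time $O(n/\log^c n)$ for some $c>0$. Our main structural ingredient is that, in a bounded-degree graph, two distant vertices with small effective resistance force a large double tree minor.

## 1 Introduction

The effective resistance $R_G(s,t)$ is the voltage needed to send a unit current from $s$ to $t$ when every edge of $G$ is a unit resistor. For an edge $(s,t)$, it equals the probability that the edge lies in a uniform spanning tree, and it is the sampling weight used in spectral sparsification. A *local algorithm* estimates it while reading only part of $G$.

Fast local algorithms are known for expanders [AKP19, PLYG21, LS23]. For general graphs, Cai, Chen and Peng [CCP23] proved that an adjacent pair requires $\Omega(n)$ queries, even if all other vertices have degree at most 3. They also gave a local algorithm for the case where all other vertices have degree at most 2.

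Their lower bound hides a connection between two expanders. It works because every vertex of an expander is within constant resistance of every other. Planar graphs, and more generally graphs excluding a minor, contain no large expanders. This suggests a question that, to our knowledge, has not been studied: *on which minor-closed classes can the effective resistance of an edge be approximated with $o(n)$ queries, and how many are needed?*

Throughout, $s$ and $t$ are adjacent. An *$\epsilon$-estimator* outputs a value in $(1\pm\epsilon)R_G(s,t)$ with probability at least $2/3$ on every permitted input. We write $\epsilon_0>0$ for a small universal constant.

**A trichotomy.** The *double tree* $D_k$ consists of two complete binary trees of height $k$, with an edge between each pair of corresponding leaves. It is planar and has maximum degree at most 3.

**Theorem 1.1.** *Fix a minor-closed class $\mathcal C$, an integer $d\ge3$ and $\epsilon\in(0,\epsilon_0]$. The optimal query complexity of an $\epsilon$-estimator for the $n$-vertex graphs in $\mathcal C$ of maximum degree at most $d$ is*

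1. *$O(1)$, if some double tree is not in $\mathcal C$;*
2. *$\Theta(n/\log n)$, if $\mathcal C$ contains all double trees but not all graphs;*
3. *$\Theta(n)$, if $\mathcal C$ contains all graphs.*

The first case covers outerplanar graphs, $K_{2,r}$-minor-free graphs and graphs of bounded pathwidth. Its algorithm is deterministic, although our constant is very large. The second case covers series-parallel, planar and bounded-genus graphs. The third is essentially the result of [CCP23].

**Tight bounds for planar and minor-free graphs.** For the main examples of the second case, we also determine the dependence on $d$ and $\epsilon$.

**Theorem 1.2.** *Fix $h\ge4$. For all sufficiently large $n$, all $d\ge3$ and all $\epsilon\in(0,\epsilon_0]$, the optimal query complexity of an $\epsilon$-estimator for $n$-vertex $K_h$-minor-free graphs of maximum degree at most $d$ is*
$$\Theta\Big(\min\Big\{n,\ \frac{dn}{\epsilon^2\log n}\Big\}\Big),$$
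*with constants depending only on $h$. The same holds for planar graphs.*

So for constant $\epsilon\le\epsilon_0$, planar graphs admit $o(n)$ queries exactly when $d=o(\log n)$.

**Running time.** The algorithm behind Theorem 1.2 saves queries but not time. Part of the saving carries over to time.

**Theorem 1.3.** *For fixed $h,d,\epsilon$, there are $c>0$ and an $\epsilon$-estimator for $K_h$-minor-free graphs of maximum degree at most $d$ that runs in time $O(n/\log^c n)$ with unit-cost real arithmetic.*

We do not know whether $c=1$ is possible.

**Growth of effective resistances.** The upper bounds rest on two statements about the resistance metric. The roots of $D_k$ are at distance $2k+1$, yet their resistance is less than 2. The first statement says that, at bounded degree, every such example contains a large double tree.

**Theorem 1.4.** *For all $k,d,\beta$ there is $r=r(k,d,\beta)\ge1$ with the following property. If $G$ has maximum degree at most $d$ and no $D_k$ minor, then $\operatorname{dist}_G(a,b)\ge r$ implies $R_G(a,b)>\beta$.*

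The second bounds the size of resistance balls under any excluded minor.

**Lemma 1.5.** *For every $h\ge4$ there is $\kappa\ge1$ with the following property. If $G$ is $K_h$-minor-free with maximum degree at most $d$, where $d\ge1$, then for every vertex $t$ and every $\rho\ge0$,*
$$|\{u:R_G(u,t)\le\rho\}|\le 24\kappa d\cdot e^{576\kappa d\rho}.$$

### 1.1 Related Work

Most local algorithms for effective resistances are analyzed through the spectral gap $\gamma$ [AKP19, PLYG21, LS23, YLLW25]. Cui, Wei and Yang [CWY26] determined the query complexity for additive error $\epsilon$ in that setting:
$$\tilde\Theta\big(\min\{m,\ \gamma^{-1}\epsilon^{-2/3},\ \gamma^{-3}\epsilon^{-2}/\min\{d(s),d(t)\}^2\}\big).$$
Bounded-degree minor-free graphs have $\gamma=O(1/n)$, so these upper bounds are at best linear on our inputs.

The estimator in Theorem 1.2 is a variant of the escape probability estimator of Peng, Lopatta, Yoshida and Goranci [PLYG21]. They bound the number of steps of the walk, whereas we bound the number of distinct vertices it visits. Our lower bound keeps the idea from [CCP23] of hiding edges between two copies of one graph.

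For planar graphs of fixed degree, Lemma 1.5 follows, with other constants, from a circle packing lemma of Jonasson and Schramm [JS00, Lemma 3.1]. For bounded-degree minor-free graphs, the eigenvalue bounds of [KLPT11] give logarithmic resistance on average over all pairs. We need a bound around every vertex, with the right dependence on $d$. We derive it from the bound on the second eigenvalue in [BLR10].

Theorem 1.3 combines the partition oracle of [KSS21] with the shortcutting of random walks used by Kelner and Mądry [KM09].

**Organization.** Section 2 collects definitions and known results. Section 3 proves Theorem 1.4 and Lemma 1.5. Section 4 proves the main lower bound. Section 5 gives the algorithms and completes Theorems 1.1 and 1.2. Appendix A proves Theorem 1.3.

## 2 Preliminaries

**Basic definitions from graph theory.** Input graphs are simple and unweighted, with vertex set $[n]$ and $m$ edges. They need not be connected. The algorithm knows $n$ and may ask for the degree $d(u)$ of a vertex, its $i$-th neighbor, or a uniformly random vertex. We write $\log$ for $\log_2$.

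A *model* of $D$ in $G$ assigns disjoint connected *branch sets* in $G$ to the vertices of $D$, so that adjacent vertices receive adjacent sets. If a model exists, $D$ is a *minor* of $G$.

We use the recursive description of double trees. The graph $D_0$ is an edge between a top root and a bottom root. The graph $D_{k+1}$ consists of two disjoint copies of $D_k$, a new top root adjacent to both old top roots, and a new bottom root adjacent to both old bottom roots.

A *tree-partition of width $\omega$* is a partition of the vertices into bags of size at most $\omega$, indexed by the nodes of a tree, such that every edge lies inside a bag or joins two adjacent bags. Bags may be empty, so subgraphs inherit tree-partitions.

We use three known results. Here $L_G$ is the Laplacian and $\lambda_2$ denotes the second smallest eigenvalue.

**Lemma 2.1.**

1. [BLR10] *For every $h$ there is $\kappa=\kappa(h)\ge1$ such that every $K_h$-minor-free graph with $n\ge2$ vertices and maximum degree at most $d$ has $\lambda_2(L_G)\le\kappa d/n$.*
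2. [Mad67] *Every $K_h$-minor-free graph has $O_h(n)$ edges.*
3. [RS86, DO95] *For every planar graph $D$ and every $d$, there is $\omega$ such that every $D$-minor-free graph of maximum degree at most $d$ has a tree-partition of width $\omega$.*

In the last item, [RS86] bounds the treewidth, and [DO95] converts bounded treewidth and degree into a tree-partition.

**Basic facts about effective resistances.** Let $\mathcal E_G(\phi)=\sum_{(u,v)\in E(G)}(\phi(u)-\phi(v))^2$. Vertices in different components have infinite resistance. The following facts are standard [LP16].

**Lemma 2.2.** *Let $G$ be connected and $a\ne b$.*

1. *$1/R_G(a,b)=\min\{\mathcal E_G(\phi):\phi(a)=1,\ \phi(b)=0\}$. The minimizer, called the potential, takes values in $[0,1]$.*
2. *$R_G(a,b)$ is the minimum of $\sum_e f(e)^2$ over unit flows $f$ from $a$ to $b$. For the minimizer $f$, there is a random $a$–$b$ path $\pi$ with $\Pr[e\in\pi]=|f(e)|$ along which the potential strictly decreases. We call $\pi$ the current path.*
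3. *The vectors $z_u=(L_G^\dagger)^{1/2}\mathbf 1_u$ satisfy $\|z_u-z_v\|^2=R_G(u,v)$ and $\phi(u)-\phi(v)=\langle L_G^{1/2}\phi,\ z_u-z_v\rangle$ for every $\phi$.*
4. *Stop the simple random walk when it hits $t$. For $x,u\neq t$, let $d(u)g(x,u)$ be the expected number of visits to $u$ when starting from $x$. Then $g$ is symmetric, $g(u,u)=R_G(u,t)$, and $g(x,u)=\Pr_x[\text{visit }u]\cdot g(u,u)$.*

In particular, $R_G(s,t)\le1$ for adjacent vertices, and deleting edges never decreases a resistance.

## 3 Growth of Effective Resistances

### 3.1 Excluding a Double Tree

Theorem 1.4 follows at once from Lemma 2.1(3) and the following rooted statement.

**Lemma 3.1.** *Fix $d$ and $\omega$. For all $j\ge0$ and $\beta>0$ there is an integer $r_j(\beta)\ge1$ with the following property. Let $H$ have maximum degree at most $d$ and a tree-partition of width $\omega$. If $R_H(a,b)\le\beta$ and $\operatorname{dist}_H(a,b)\ge r_j(\beta)$, then $H$ has a model of $D_j$ with $a$ in the branch set of the top root and $b$ in that of the bottom root.*

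The idea is that a long flow of small energy has to spread out. Two independent current paths then make long excursions into different regions, and we recurse in each region. Monotonicity of the potential keeps the recursive models disjoint from the paths that connect them.

*Proof.* We use induction on $j$. For $j=0$, take $r_0=1$ and use any $a$–$b$ path. For the step from $j$ to $j+1$, define
$$I=\lceil10\omega^2\beta\rceil,\qquad y=\omega\sum_{i=0}^{I-1}(\omega d)^i,\qquad N(\rho)=d^{\rho+2}y,\qquad \ell(\rho)=r_j\big(100N(\rho)^2\beta\big).$$
Let $\rho_0=0$ and $\rho_{l+1}=\rho_l+\ell(\rho_l)+2$, and set $r_{j+1}(\beta)=\rho_y$.

We may assume that $H$ is connected. After discarding empty bags, every edge of the partition tree is crossed by an edge of $H$. Root the tree at the bag containing $a$. Each node then has at most $\omega d$ children. Let $f$, $\phi$ and $\pi$ be the optimal unit flow, the potential and the current path from $a$ to $b$.

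*Step 1: a level where the current is spread out.* For some $i\in\{0,\dots,I-1\}$, the edges between depths $i$ and $i+1$ satisfy $\sum f(e)^2\le\beta/I\le1/(10\omega^2)$. Let $Y$ be the union of the bags at depth at most $i$. Then $a\in Y$ and $|Y|\le y$.

For each node at depth $i+1$, call the union of the bags in its subtree a *piece*. The pieces partition $V(H)\setminus Y$. At most $\omega^2$ edges leave a piece $C$, and all of them go to depth $i$. The probability $p(C)$ that $\pi$ meets $C$ is at most the sum of $|f(e)|$ over these edges. By Cauchy–Schwarz,
$$\sum_C p(C)^2\le\frac1{10}.\tag{1}$$
Since $\pi$ always contains $b$, this forces $b\in Y$.

*Step 2: a long excursion.* Among the $y$ intervals $(\rho_l,\rho_{l+1}]$ with $0\le l<y$, one contains no distance from $a$ to a vertex of $Y$. Write it as $(\rho,\rho+\ell+2]$ with $\ell=\ell(\rho)$, and let $N=N(\rho)$. Let $A$ be the ball of radius $\rho$ around $a$. It does not contain $b$.

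Let $u$ be the vertex that follows the last visit of $\pi$ to $A$. It is at distance $\rho+1$ from $a$, so it lies in a piece, which we call $C(\pi)$. Follow $\pi$ from $u$ until it next reaches $Y$, and let $v$ be the preceding vertex. The segment $\pi[u,v]$ lies in $C(\pi)\setminus A$. The successor of $v$ is in $Y\setminus A$, so its distance from $a$ exceeds $\rho+\ell+2$. Hence $\operatorname{dist}_H(u,v)>\ell$.

Call $(u,v)$ the *type* of $\pi$. There are at most $d^{\rho+1}\cdot dy=N$ types. Call a type *rare* if its probability is less than $1/(10N)$. Then $\pi$ has a rare type with probability at most $1/10$.

*Step 3: two disjoint models.* Take independent copies $\pi_0,\pi_1$ of $\pi$. By (1),
$$\Pr[\pi_1\text{ meets }C(\pi_0)]=\sum_C\Pr[C(\pi_0)=C]\,p(C)\le\frac1{10}.$$
By a union bound, we can fix $\pi_0,\pi_1$ so that neither type $(u_q,v_q)$ is rare, $\pi_1$ avoids $C_0=C(\pi_0)$, and $\pi_0$ avoids $C_1=C(\pi_1)$. In particular, $C_0\ne C_1$.

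For $q\in\{0,1\}$, let $H_q$ be the union of the segments $\pi[u_q,v_q]$ over all possible outcomes of $\pi$ with type $(u_q,v_q)$. Its vertices lie in $C_q\setminus A$ and have potential at least $\phi(v_q)$.

Conditioned on this type, the random segment defines a unit flow from $u_q$ to $v_q$ in $H_q$. It carries at most $10N|f(e)|$ on each edge $e$. Thus
$$R_{H_q}(u_q,v_q)\le100N^2\beta\qquad\text{and}\qquad\operatorname{dist}_{H_q}(u_q,v_q)>\ell.$$
By induction, $H_q$ has a model of $D_j$ with $u_q$ at the top root and $v_q$ at the bottom root.

*Step 4: the new roots.* Let $B$ be the union of the parts of $\pi_0$ and $\pi_1$ strictly after $v_0$ and $v_1$, respectively. It is connected, contains $b$, avoids $A$, and is adjacent to $v_0$ and $v_1$.

The set $B$ also avoids $H_0$. Indeed, its part from $\pi_0$ has potential less than $\phi(v_0)$, and its part from $\pi_1$ avoids $C_0$. By symmetry it avoids $H_1$.

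Finally, $A$ is connected, contains $a$, avoids $H_0\cup H_1$, and is adjacent to $u_0$ and $u_1$. So $A$, $B$ and the two models form the required model of $D_{j+1}$. ∎

### 3.2 Excluding a Clique

To prove Lemma 1.5, we split a vertex set repeatedly and add up the variance gained at each split. Write $\bar\phi_S$ and $\operatorname{Var}_S(\phi)$ for the mean and variance of $\phi$ at a uniformly random vertex of $S$. Let $\operatorname{Ent}(p)=-p\ln p-(1-p)\ln(1-p)$.

*Proof of Lemma 1.5.* We may assume that $G$ is connected. Take $\kappa$ from Lemma 2.1(1), and let $M=24\kappa d$. We use two claims, proved in Section 3.3.

**Claim 3.2.** *If $S\subseteq V(G)$ and $|S|\ge M$, there is $\phi$ with $\mathcal E_G(\phi)\le1$ and $\operatorname{Var}_S(\phi)\ge1/(12\kappa d)$.*

**Claim 3.3.** *If $\operatorname{Var}_S(\phi)=\sigma^2>0$, there is a partition of $S$ into nonempty sets $S_0,S_1$ such that, with $p=|S_0|/|S|$,*
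$$p(1-p)(\bar\phi_{S_0}-\bar\phi_{S_1})^2\ge\sigma^2\operatorname{Ent}(p)/48.$$

Take the vectors $z_u$ of Lemma 2.2(3). For nonempty $S$, let $\bar z_S$ be their centroid on $S$, and let $W(S)=\frac1{|S|}\sum_{u\in S}\|z_u-\bar z_S\|^2$. We show by induction on $|S|$ that
$$W(S)\ge\frac{\ln(|S|/M)}{576\kappa d}.\tag{2}$$

This is trivial for $|S|\le M$. Otherwise take $\phi,S_0,S_1$ from the claims. Since $\|L_G^{1/2}\phi\|\le1$, we have $\|\bar z_{S_0}-\bar z_{S_1}\|\ge|\bar\phi_{S_0}-\bar\phi_{S_1}|$. The law of total variance gives
$$\begin{aligned}W(S)&=pW(S_0)+(1-p)W(S_1)+p(1-p)\|\bar z_{S_0}-\bar z_{S_1}\|^2\\&\ge\frac{p\ln(p|S|/M)+(1-p)\ln((1-p)|S|/M)+\operatorname{Ent}(p)}{576\kappa d}.\end{aligned}$$
The numerator equals $\ln(|S|/M)$, which proves (2).

Now let $S=\{u:R_G(u,t)\le\rho\}$. The centroid minimizes the mean squared distance, so $W(S)\le\frac1{|S|}\sum_{u\in S}\|z_u-z_t\|^2\le\rho$. Together with (2), this proves the lemma. ∎

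### 3.3 Proofs of Claim 3.2 and Claim 3.3

*Proof of Claim 3.2.* Form $G'$ by making each $u\in S$ the root of a new complete binary tree $T_u$ with $N$ vertices, where $N$ is large. Then $G'$ is $K_h$-minor-free, has maximum degree at most $3d$, and has at least $N|S|$ vertices.

Let $\psi\perp\mathbf 1$ be an eigenvector for $\lambda_2(L_{G'})$ with $\mathcal E_{G'}(\psi)=1$, and put $c=\bar\psi_S$. By Lemma 2.1(1),
$$\sum_{x\in V(G')}(\psi(x)-c)^2\ge\|\psi\|^2\ge\frac{N|S|}{3\kappa d}.\tag{3}$$

For $x\in T_u$, let $\Delta_1,\Delta_2,\dots$ be the increments of $\psi$ on the path from $u$ to $x$. Cauchy–Schwarz gives $(\psi(x)-\psi(u))^2\le\sum_i2^i\Delta_i^2$. An edge at depth $i$ has at most $N/2^i$ vertices below it, so
$$\sum_{x\in T_u}(\psi(x)-\psi(u))^2\le N\,\mathcal E_{T_u}(\psi).$$

Any two vertices of $G$ are joined by a path with fewer than $n$ edges. Hence $(\psi(x)-c)^2\le n$ for every $x\in V(G)$. The left side of (3) is therefore at most $2N|S|\operatorname{Var}_S(\psi)+2N+n^2$. For large $N$, we obtain
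$$\operatorname{Var}_S(\psi)\ge\frac1{6\kappa d}-\frac1{|S|}-\frac{n^2}{2N|S|}\ge\frac1{12\kappa d}.$$
Let $\phi$ be the restriction of $\psi$ to $G$. ∎

*Proof of Claim 3.3.* Shift $\phi$ so that $0$ is a median on $S$. After possibly changing its sign, its positive values $\tau_1\ge\dots\ge\tau_q$, listed with multiplicity, satisfy $q\le|S|/2$ and $\sum_i\tau_i^2\ge\sigma^2|S|/2$.

We have $\sum_{i\le q}\sqrt{|S|/i}\le\sqrt2\,|S|$ and $\sqrt2/3<1/2$. So some $i$ satisfies $\tau_i^2\ge\sigma^2/(3\sqrt p)$, where $p=i/|S|\le1/2$.

Let $S_0$ consist of $i$ vertices with the largest values, so that $\bar\phi_{S_0}\ge\tau_i$. On $S_1=S\setminus S_0$, all values are at most $\tau_i$, and at least half are nonpositive. Thus $\bar\phi_{S_1}\le\tau_i/2$, and
$$p(1-p)(\bar\phi_{S_0}-\bar\phi_{S_1})^2\ge p\tau_i^2/8\ge\sigma^2\sqrt p/24.$$
The claim follows from $\operatorname{Ent}(p)\le2\sqrt p$. ∎

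## 4 Lower Bound for Series-Parallel Graphs

We hide edges between the leaves of two binary trees. At constant degree, one such edge adds only $\Theta(1/\log n)$ to the conductance. We therefore hide about $\log n$ of them and force the algorithm to estimate their number.

**Theorem 4.1.** *For all sufficiently large $n$, all $d\ge3$ and all $0<\epsilon\le1/8000$, an $\epsilon$-estimator for $n$-vertex $K_4$-minor-free graphs of maximum degree at most $d$ needs $\Omega(\min\{n,dn/(\epsilon^2\log n)\})$ queries. For $d=3$, this holds even for minors of double trees.*

*Proof.* Let $C_0=32\cdot8000^2$ and $w=\min\{\lfloor d/3\rfloor,\lfloor(\log n)/C_0\rfloor\}$. Let $\ell$ be the largest integer with $10w2^\ell\le n$. For large $n$, we have $w\ge1$ and $\frac12\log n\le\ell\le\log n$. Build the graph as follows.

1. Take a complete binary tree of height $\ell$ with root $s$. Replace each edge by a *connection* of $w$ parallel paths of length 2, which has resistance $2/w$.
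2. Attach $w$ pendant vertices, called *ports*, to each leaf.
3. Add a mirror copy with root $t$, the edge $(s,t)$, and isolated vertices to reach $n$ vertices. This is possible because each copy has at most $5w2^\ell$ vertices.
4. Join some ports, chosen below, to their mirror images. We call these edges *links*.

The maximum degree is at most $3w\le d$. With all links present, the nontrivial component is series-parallel, so every instance is $K_4$-minor-free.

If $w=1$, that component is a subgraph of $D_{2\ell+1}$ with an added edge between the roots. This graph is a minor of $D_{2\ell+2}$. A larger double tree contains many disjoint copies of $D_{2\ell+2}$, so it also supplies the isolated vertices.

Let $K=2^j$ be the largest power of two not exceeding $\ell/(8w)$. Then $K\ge8000^2$ and $j\le\ell/2$. Call the $K$ subtrees rooted at depth $j$ of the original tree *blocks*. Each block has $M=w2^\ell/K>n/(20K)$ ports.

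In the distribution $\mathcal G_p$, each block is independently *active* with probability $p$. An active block receives one link, at a uniformly random port, and an inactive block receives none.

Wherever its link lies, an active block and its mirror image act as one resistor between their roots, with resistance
$$\Lambda=4(\ell-j)/w+3\in[16K,\,80K].$$
So the conductance $F=1/R_G(s,t)$ depends only on the set of active blocks. The next two claims are proved in Section 4.1.

**Claim 4.2.** *Activating one more block increases $F$ by an amount in $[1/(2\Lambda),\,1/\Lambda]$.*

**Claim 4.3.** *Let $0<\delta\le1/4$. The transcripts of a $q$-query algorithm under $\mathcal G_{1/2+\delta}$ and $\mathcal G_{1/2}$ have KL divergence at most $1024\,q\delta^2/M$.*

Set $\theta=\max\{\epsilon,K^{-1/2}\}$ and $\delta=2000\theta\le1/4$. By Claim 4.2 and a monotone coupling, the means of $F$ under the two distributions differ by at least $\delta K/(2\Lambda)\ge12\theta$.

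The Efron–Stein inequality gives $\operatorname{Var}(F)\le K/(4\Lambda^2)\le\theta^2/1024$ under either distribution. So $F$ is within $\theta$ of its mean except with probability $1/1024$. Moreover $F\le1+K/\Lambda\le2$, so a correct estimate of $R_G(s,t)$ determines $F$ up to $3\theta$.

An $\epsilon$-estimator therefore identifies either distribution with probability at least $0.65$. Its two transcript distributions are at total variation distance at least $0.3$. By Pinsker's inequality and Claim 4.3,
$$q=\Omega(M/\delta^2)=\Omega\big(\min\{n,\ n/(K\epsilon^2)\}\big).$$
The theorem follows from $K\le(\log n)/w$ and $w=\Omega(\min\{d,\log n\})$. ∎

### 4.1 Proofs of Claim 4.2 and Claim 4.3

*Proof of Claim 4.2.* Keep the two trees down to depth $j$ and the edge $(s,t)$, and represent each active block by its resistor. Hold $s$ at potential 1 and $t$ at potential 0. Let $\Delta$ and $\Delta'$ be the potential differences between the two roots of the new block, before and after activation. Lemma 2.2(1), which also holds for weighted networks, shows that the increase in $F$ lies in $[\Delta'^2/\Lambda,\ \Delta^2/\Lambda]$. The upper bound follows from $|\Delta|\le1$.

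Each active block carries current at most $1/\Lambda$ in absolute value. So a connection at depth $i\in\{1,\dots,j\}$ carries at most $2^{j-i}/\Lambda$. The potential drop from $s$ to any block root is thus at most $(2/w)K/\Lambda\le1/8$. The same holds on the mirror side. Hence $\Delta'\ge3/4$, and $\Delta'^2\ge1/2$. ∎

*Proof of Claim 4.3.* Fix the vertex labels and the order of all adjacency lists, with links listed last. Uniform samples are then independent of the input, and we condition on them and on the algorithm's coins. Every other query can be answered by at most one *probe*, which asks whether a given port has a link. We omit probes whose answers are already determined.

Suppose $i<M$ ports of a block have been probed without finding a link. Under $\mathcal G_p$, the next probe in that block succeeds with probability $a(p)=p/(M-pi)$. For $p\in[1/2,3/4]$ and large $n$,
$$\frac1{2M}\le a(p)\le\frac3M\le\frac12,\qquad a'(p)=\frac{M}{(M-pi)^2}\le\frac{16}M.$$
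The KL divergence of $\mathrm{Ber}(x)$ from $\mathrm{Ber}(y)$ is at most $(x-y)^2/(y(1-y))$. So each probe contributes at most $(16\delta/M)^2\cdot4M=1024\delta^2/M$. The chain rule completes the proof. ∎

## 5 Approximation Algorithms

### 5.1 Excluding a Double Tree

Here it suffices to read a ball of constant radius and compute the resistance inside it.

**Lemma 5.1.** *Let $G$ have maximum degree at most $d$ and no $D_k$ minor, and let $0<\epsilon\le1$. Let $B$ be the subgraph induced by the ball of radius $r=r(k,d,16/\epsilon^2)$ around $s$. Then $R_G(s,t)\le R_B(s,t)\le(1+\epsilon)R_G(s,t)$.*

*Proof.* The first inequality holds because $B$ is a subgraph. Let $f$ and $\pi$ be the optimal unit flow and the current path from $s$ to $t$ in $G$.

Consider any edge set $X\subseteq E(B)$ that separates $s$ from $t$ in $B$. Every $s$–$t$ path in $G-X$ leaves the ball, so it has length greater than $r$. Theorem 1.4 gives $R_{G-X}(s,t)>16/\epsilon^2$.

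Suppose $\pi$ avoids $X$ with probability $\delta>0$. Conditioning on this event gives a unit flow in $G-X$ of energy at most $R_G(s,t)/\delta^2\le1/\delta^2$. Hence $\delta<\epsilon/4$. In every case, $\sum_{e\in X}|f(e)|\ge1-\epsilon/4$.

By the max-flow min-cut theorem, $B$ with capacities $|f(e)|$ supports an $s$–$t$ flow of value $1-\epsilon/4$. Rescaling it gives
$$R_B(s,t)\le(1-\epsilon/4)^{-2}R_G(s,t)\le(1+\epsilon)R_G(s,t).\qquad∎$$

### 5.2 Excluding a Clique

A random walk from $s$ may need $\Theta(n)$ steps to reach $t$. On a bounded-degree minor-free graph, however, it sees far fewer distinct vertices.

**Algorithm 1.**

1. Run $J=\lceil100/\epsilon^2\rceil$ independent simple random walks from $s$, each until it hits $t$. On the first visit to a vertex, query and store its adjacency list.
2. Let $Z_i$ be the number of visits of walk $i$ to $s$, including time 0.
3. Return $\frac1{J\,d(s)}\sum_iZ_i$.

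*Proof of Theorem 1.2.* The lower bound is Theorem 4.1, since $K_4$-minor-free graphs are planar and $K_h$-minor-free. Planar graphs are $K_5$-minor-free, so it remains to prove the upper bound for $K_h$-minor-free graphs. Reading the whole graph takes $O_h(n)$ queries by Lemma 2.1(2). We may therefore assume $d\le\log n$.

By Lemma 2.2(4), each $Z_i$ is geometric with mean $d(s)R_G(s,t)$. Its variance is at most its squared mean. By Chebyshev's inequality, Algorithm 1 has relative error at most $\epsilon$ with probability at least $0.99$.

For $u\ne t$ in the component of $s$, the same lemma gives $g(s,u)=g(u,s)\le g(s,s)\le1$. Therefore
$$\Pr_s[\text{visit }u]=\frac{g(s,u)}{g(u,u)}\le\frac1{R_G(u,t)}.$$

Let $\rho=(\ln n)/(1152\kappa d)$. By Lemma 1.5, at most $24\kappa d\sqrt n$ vertices have $R_G(u,t)\le\rho$. So the expected number of queries made by one walk is at most
$$\sum_{u\ne t}(1+d(u))\Pr_s[\text{visit }u]\le24\kappa d(d+1)\sqrt n+\frac{n+2m}\rho=O_h\Big(\frac{dn}{\log n}\Big).\tag{4}$$
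Stop the algorithm if it exceeds $100J$ times this bound. By Markov's inequality, it still succeeds with probability at least $0.98$. ∎

### 5.3 Proof of Theorem 1.1

The first case is Lemma 5.1. In the second case, $\mathcal C$ excludes some $K_h$ with $h\ge4$, so Theorem 1.2 gives the upper bound. The class also contains every minor of a double tree, so Theorem 4.1 for degree 3 gives the lower bound.

In the third case, the upper bound is trivial. The lower bound is the argument of [CCP23], which we adjust so that $s$ and $t$ also have degree 3. Take a cubic expander on $\Theta(n)$ vertices and subdivide every edge. All resistances in this graph are $O(1)$. Take two copies, join one subdivision vertex $s$ to its mirror image $t$, and pad with isolated vertices. Then $R_G(s,t)=1$.

Joining a uniformly random second subdivision vertex to its mirror image lowers the resistance to at most $1-c_1$, for a universal $c_1>0$. An algorithm with $q$ queries touches this edge with probability $O(q/n)$. So $\Omega(n)$ queries are needed when $\epsilon\le c_1/3$. We take $\epsilon_0=\min\{1/8000,\ c_1/3\}$. ∎

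We remark that the constant in the first case must be exponential in $1/\epsilon$, even for outerplanar graphs. Join the roots of two complete binary trees of height $\ell=\lfloor1/(10\epsilon)\rfloor$. One hidden edge between corresponding leaves changes the resistance from $1$ to $1-1/(2\ell+2)$, and detecting it takes $\Omega(2^\ell)$ queries.

## A Sublinear Running Time

We simulate Algorithm 1 exactly, but skip most of its steps. We use the following partition oracle.

**Lemma A.1** ([KSS21, Theorem 1.2]). *Fix $h$, and let $\eta\in(0,1)$. For $K_h$-minor-free graphs of maximum degree at most $d$, there is a procedure that, given access to a random seed and a vertex $v$, returns a connected set containing $v$ in time $\mathrm{poly}(d/\eta)$. For each seed, these sets partition the vertices. With probability at least $2/3$ over the seed, at most $\eta dn$ edges join different parts.*

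*Proof of Theorem 1.3.* Generate the seed on demand, and store it and all other data in hash tables. Let $U$ consist of $s$, $t$ and the endpoints of all edges between different parts. We simulate only the visits of each walk to $U$. These determine the counts $Z_i$.

The first time we are at a vertex of a part $P$, we call the oracle and read the adjacency lists of $P$. Starting from $u\in U\cap P$, the walk either crosses at once to a vertex of $U$ outside $P$, or stays in $P$ until its next visit to $U$. We compute the distribution of this next visit for every $u\in U\cap P$ by solving linear systems of size at most $|P|$.

This preprocessing takes time $O(\eta^{-C})$ per part, for some constant $C\ge1$. Afterwards, each simulated step from that part takes expected time $O(\log(1/\eta))$, using binary search.

Suppose the seed satisfies the cut bound, so $|U|\le2\eta dn+2$. By Lemma 2.2(4), one walk makes $\sum_{u\in U\setminus\{t\}}d(u)g(s,u)\le d|U|$ simulated steps in expectation. By (4), it meets $O(n/\log n)$ parts in expectation. The expected total time is therefore
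$$O\Big((\eta n+1)\log\frac1\eta+\eta^{-C}\frac n{\log n}\Big).$$
For $\eta=(\log n)^{-1/(2C)}$, this is $O(n/\log^cn)$ with $c=1/(3C)$.

Stop the simulation after 100 times this bound, returning an arbitrary value if it has not finished. The output is correct with probability at least $2/3-0.01-0.01>0.6$. The median of a constant number of independent runs is correct with probability at least $2/3$. ∎
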